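\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\AR}{\widetilde{R}}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}

\title{The asymptotic rank conjecture\\for large thin non-square formats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the asymptotic rank conjecture for all tensors with a fixed number
of large, non-square slices. For every $a$ and $\varepsilon>0$, every
$a\times b\times c$ tensor over any field has asymptotic rank at most $c$,
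provided that $c\geq(1+\varepsilon)b$ and $c$ is sufficiently large in terms
of $a$ and $\varepsilon$. When $c$ is close to $(1+\varepsilon)b$, a general
tensor of this format has border rank at least about $ac/(2+\varepsilon)$.
The number of slices may also grow: for each $0<\theta\leq1$, the conclusion
holds if $c\geq a^\theta b$ and $\log c$ exceeds a polynomial in $\log a$
depending only on $\theta$. For fixed $a$, it follows that every
$a\times n\times n$ tensor has asymptotic rank at most $(1+o(1))n$.
The proof converts a matching-vector construction from private information
retrieval into a two-term tensor identity, and then removes the losses of
that identity in the asymptotic spectrum. The size thresholds are very
large. We do not settle square formats exactly, and we obtain no new bound
on the matrix multiplication exponent.
\end{abstract}

\section{Introduction}

We determine the largest asymptotic rank in a family of tensor formats where
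rank and border rank can exceed the largest dimension by an arbitrarily
large factor. The answer is the largest dimension, as the asymptotic rank
conjecture predicts. No structure is assumed of the individual tensor.

The asymptotic rank of a tensor $T\in K^a\otimes K^b\otimes K^c$ is
\[
 \AR(T)=\lim_{k\to\infty}R(T^{\otimes k})^{1/k},
\]
where $R$ is tensor rank and $\otimes$ is the Kronecker product. It is at
least the rank of each flattening of $T$. Strassen's asymptotic rank
conjecture~\cite{strassen1994}, in its extended
form~\cite[Problem~15.5]{bcs1997}, asserts that $\AR(T)\leq\max\{a,b,c\}$
for every $T$. For matrix multiplication tensors this is the assertion
$\omega=2$. The conjecture also has consequences for set cover and other
exponential-time problems~\cite{bk2024,pratt2024}. All logarithms below are
binary.

Asymptotic rank is one of the two inputs to a laser-method bound on
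$\omega$. Zadeh~\cite{zadeh2026}, improving on Dupont et
al.~\cite{dupont2026}, certifies a bound of the form $(C-\widehat E)/M$.
The quantities $\widehat E$ and $M$ measure what is extracted from a power of
the Coppersmith--Winograd tensor~\cite{cw1990}, and they are the subject of
the optimization. The rank cost $C$ is known exactly because this tensor
happens to have minimal border rank. The stronger bound
$\omega\leq9/4$~\cite{openai2026} likewise starts from tensors of minimal
border rank, namely polynomial products. Such tensors are rare in most
formats. We ask whether the rank cost can be minimal for \emph{every} tensor
of a format in which minimal border rank is rare.

\begin{theorem}
\label{thm:main}
Let $K$ be any field, let $a\geq2$, and let $0<\theta\leq1$. Suppose that
\begin{equation}
 c\geq a^\theta b
 \qquad\text{and}\qquad
 \log c\geq\bigl(360\,\theta^{-2}\log a\bigr)^{360\,\theta^{-1}\log(2/\theta)}.
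 \label{eq:hypothesis}
\end{equation}
Then every $T\in K^a\otimes K^b\otimes K^c$ satisfies $\AR(T)\leq c$.
In particular, $\AR(T)=c$ if the third flattening of $T$ has rank $c$.
\end{theorem}

\begin{corollary}
\label{cor:formats}
The following hold over every field, with thresholds and error terms
independent of the field and the tensor.
\begin{enumerate}
\item For every $a\geq2$ and $\varepsilon>0$ there is $c_0$ such that every
$a\times b\times c$ tensor with $c\geq(1+\varepsilon)b$ and $c\geq c_0$ has
asymptotic rank at most $c$.
\item For fixed $a\geq2$, every $a\times n\times n$ tensor has asymptotic
rank at most $(1+o(1))n$ as $n\to\infty$.
\item If $2\leq a\leq2^{(\log n)^{o(1)}}$, every $a\times n\times n$ tensor
has asymptotic rank at most $a^{o(1)}n$.
\end{enumerate}
\end{corollary}

For comparison, a dimension count shows that a general tensor over an
algebraically closed field has border rank at least $abc/(a+b+c-2)$. Thus a
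general $3\times n\times\lceil1.01n\rceil$ tensor has border rank at least
$1.5n$ for large $n$, while its asymptotic rank is exactly
$\lceil1.01n\rceil$. With $a$ slices in place of three, the ratio of these
quantities is about $a/2$.

The conjecture is classical for formats with $c>(a-1)(b-1)$ and
$c\geq a,b$, where a general tensor already has rank at most
$c$~\cite{cgg2002}. The usual tool in other formats is Strassen's embedding of
an arbitrary tensor in a matrix product~\cite{strassen1988}. It gives
$\AR(T)\leq n^{2\omega/3}$ in format $n\times n\times n$, but it loses a power
of $a$ in thin formats. Indeed, the three embeddings of an
$a\times n\times n$ tensor have formats $(a,an,n)$, $(a,n,an)$, and
$(n^2,n,n)$. For $a\leq n$, flattening ranks show that any Kronecker product
of them costs at least $a^{1/4}n$ per copy, even if $\omega=2$.
Table~\ref{tab:formats} summarizes these results.

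\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}lll@{}}
\toprule
Source & Tensors & Bound on $\AR$\\
\midrule
Generic rank~\cite{cgg2002} & all with $a\leq b\leq c$ and $c>(a-1)(b-1)$ & $c$\\
Coppersmith~\cite{coppersmith1982} & $n\times d$ by $d\times n$ matrix product, $d\leq n^{0.17}$ & $n^2$\\
Strassen~\cite{strassen1988} & all of format $n\times n\times n$ & $n^{2\omega/3}$\\
The $9/4$ method; see~\cite{abz2026} & $n\times d$ by $d\times n$ matrix product, $d\leq n^{1/2}$ & $n^2$\\
\midrule
Corollary~\ref{cor:formats}(1) & all with $c\geq(1+\varepsilon)b$ and $c\geq c_0(a,\varepsilon)$ & $c$\\
Corollary~\ref{cor:formats}(2) & all of format $a\times n\times n$, $a$ fixed & $(1+o(1))n$\\
\bottomrule
\end{tabular}
\caption{Selected upper bounds on asymptotic rank. The second and fourth
rows concern particular tensors, and the other rows concern entire formats.}
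\label{tab:formats}
\end{table}

The closest earlier work is that of Alman, Li, and Pratt~\cite{alp2026}.
They identify every spectral point that gives the full value $n$ to an inner
product of length $n$, and show that it is a support functional. This
controls the edges of the asymptotic spectrum. A bound on asymptotic rank
also has to control the points near an edge, and we do so uniformly over
thin formats. Alman and Li~\cite{almanli2026} give general ways to improve an
asymptotic rank bound obtained from border rank, and Kaski and
Micha{\l}ek~\cite{km2025} reduce the worst case of the conjecture to an
explicit sequence of tensors.

\paragraph{Contributions.}
The proof has three steps.
\begin{enumerate}
\item \textbf{A two-term identity from a graph certificate.}
We use a graph with low adjacency rank in one characteristic and low minrank
in another. It expresses a sum of twisted copies of any tensor through
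simultaneously diagonalizable matrices of linear forms. The number of forms
depends only on the graph, and not on $b$ or $c$.
\item \textbf{Exact absorption of the smaller term.}
One term of the identity has cost proportional to $c$, and the other has
cost proportional to $b$. Adding these costs would exceed $c$. We show that,
in Kronecker powers, the second term costs only an inner product between the
first two legs.
\item \textbf{Cancellation of the remaining loss.}
When $b$ is smaller than $c$, there is room to attach that inner product to
the tensor before applying the identity. It then cancels from both sides of
every spectral inequality.
\end{enumerate}

Several ingredients are borrowed. We use Strassen's duality
theorem~\cite{strassen1988} and the untwisting lemma, which comes
from the work on the $9/4$ bound~\cite{openai2026} and was isolated by
Li~\cite{li2026}. Our graphs are of the kind introduced by Frankl and
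Wilson~\cite{fw1981}, Barrington, Beigel, and Rudich~\cite{bbr1994}, and
Grolmusz~\cite{grolmusz2000}. The identity is modeled on the two-server
private information retrieval protocol of Dvir and Gopi~\cite{dg2016}: the
first leg acts as the client, and the other two legs act as servers holding
the slices. Splitting a Kronecker power into terms of low and high order is
familiar from matrix non-rigidity~\cite{aw2017} and from algorithms for
selected entries of thin matrix products~\cite{avw2026}.

Section~\ref{sec:construction} describes the certificates and the identity.
Section~\ref{sec:analysis} analyzes the identity at an arbitrary spectral
point. Section~\ref{sec:verification} chooses the parameters and proves
Theorem~\ref{thm:main}. The appendix proves three auxiliary lemmas.

\section{Construction and graph family}
\label{sec:construction}

Asymptotic rank is unchanged by passing to an algebraic closure
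(Lemma~\ref{lem:field}), so we assume that $K$ is algebraically closed.
We identify $T\in K^a\otimes K^b\otimes K^c$ with a matrix of linear forms
\[
 T(x)=\sum_{i=1}^a x_iT_i,\qquad T_i:K^b\longrightarrow K^c.
\]
Adding zero slices, rows, or columns places $T$ in any larger format.

\subsection{Spectral points and inner products}

A tensor is a \emph{restriction} of another if it is obtained by applying
linear maps to the three legs. A \emph{spectral point} is a nonnegative
function $\phi$ on tensors that is monotone under restriction, additive under
direct sums, multiplicative under Kronecker products, and equal to $1$ on a
tensor of rank one. Define the inner products
\[
 E_s=\sum_{i=1}^s x\,y_iz_i,\qquad F_s=\sum_{i=1}^s x_iy_i\,z.
\]
We use the following results of Strassen~\cite{strassen1988}. For every $T$,
\begin{equation}
 \AR(T)=\max_\phi\phi(T).
 \label{eq:duality}
\end{equation}
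Every spectral point is monotone under degeneration. Each spectral point
also has exponents $p,r\in[0,1]$ such that
\begin{equation}
 \phi(E_s)=s^p,\qquad \phi(F_s)=s^r\qquad(s\geq1).
 \label{eq:exponents}
\end{equation}

Two consequences will be used repeatedly. A sum $S+S'$ of tensors in the
same space is a restriction of $S\oplus S'$, so
\begin{equation}
 \phi(S+S')\leq\phi(S)+\phi(S').
 \label{eq:subadditive}
\end{equation}
If the first leg of $S$ lies in a space of dimension $u$ and its third leg
lies in a space of dimension $w$, then $S$ is a restriction of
$\sum_{i\leq u,\,j\leq w}x_iy_{ij}z_j=F_u\otimes E_w$. Hence
\begin{equation}
 \phi(S)\leq u^rw^p,
 \label{eq:format-bound}
\end{equation}
whatever the dimension of the second leg.

\subsection{Graph certificates}

\begin{definition}
\label{def:certificate}
Let $N\geq2$ and $J\geq1$ be integers. An \emph{$(N,J,g)$-certificate} over
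$K$ consists of a prime $\ell\neq\operatorname{char}K$, an integer $m$ with
$g=\ell^m$, and two $N\times N$ matrices $\alpha$ and $P$ such that:
\begin{enumerate}
\item $\alpha$ is the adjacency matrix of a simple undirected graph and has
rank at most $m$ over $\F_\ell$;
\item $P$ has entries in $K$ and rank at most $J$;
\item $P_{ii}=1$ for all $i$, and $P_{ij}=0$ whenever $i\neq j$ and
$\alpha_{ij}=0$.
\end{enumerate}
\end{definition}

The last two conditions say that the graph has minrank at most $J$ in the
sense of Haemers~\cite{haemers1979}. The complete graph gives a certificate
with $J=1$ and $g=\ell^N$. We need a much smaller value of $g$, and we can
afford to let $J$ be a small power of $N$.

\begin{lemma}
\label{lem:graphs}
Let $\ell\neq\operatorname{char}K$ be a prime, let $Q\geq2$ be a power of
$\ell$, and let $h\geq1$. There is a $(2^h,J,\ell^m)$-certificate with
\[
 J\leq(eQ)^{h/Q},\qquad m\leq(h+1)^{Q-1}.
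\]
\end{lemma}

\begin{proof}
The vertices are the strings in $\{0,1\}^h$. Two strings are adjacent if
their Hamming distance $d$ is not divisible by $Q$.

In $\F_\ell[[t]]$ we have $(1+t)^Q=1+t^Q$. The coefficient
$\binom{d-1}{Q-1}$ of $t^{Q-1}$ in $(1+t)^{d-1}$ therefore depends, modulo
$\ell$, only on $d$ modulo $Q$. It is zero for $1\leq d<Q$ and is one for
$d=Q$. Thus the entries of $\alpha$ modulo $\ell$ are the values of the
integer-valued polynomial $1-\binom{d-1}{Q-1}$, of degree $Q-1$.
By Lemma~\ref{lem:distance}, its rank is at most
$\sum_{i<Q}\binom hi\leq(h+1)^{Q-1}$.

Put $s=\lfloor h/Q\rfloor$ and
\[
 f(d)=(-1)^s\binom{d/Q-1}{s}.
\]
Then $f(0)=1$ and $f(Q)=f(2Q)=\dots=f(sQ)=0$. Moreover
$f(\Z)\subseteq\Z[1/\ell]$. To see this, let $\ell'\neq\ell$ be a prime. For
integer $d$, the number $d/Q-1$ is an $\ell'$-adic integer, and binomial
coefficients of $\ell'$-adic integers are $\ell'$-adic integers. Since $\ell$
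is invertible in $K$, we may define the entry of $P$ at a pair of distance
$d$ to be the image of $f(d)$ in $K$. This matrix satisfies the third
condition of Definition~\ref{def:certificate}. By Lemma~\ref{lem:distance},
its rank is at most
\[
 J:=\sum_{i\leq s}\binom hi\leq Q^s(1+1/Q)^h\leq(eQ)^{h/Q}.\qedhere
\]
\end{proof}

\subsection{From a certificate to a tensor identity}

Call a block-diagonal matrix of linear forms
\[
 \operatorname{diag}\bigl(S^{(1)}(x),\dots,S^{(g)}(x)\bigr)
\]
a \emph{$g$-fold twisted sum} of $S$ if every block is isomorphic to $S$ as a
tensor. All blocks use the same variables $x$. The isomorphisms may act on
these variables, and may do so differently for different blocks.

\begin{lemma}[Two-term identity]
\label{lem:identity}
Suppose that an $(N,J,g)$-certificate exists, and let
$S\in K^N\otimes K^b\otimes K^c$. Some tensor isomorphic to a $g$-fold
twisted sum of $S$ can be written as $A+B$, with the following properties.
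\begin{enumerate}
\item The third leg is a direct sum $Z_1\oplus\dots\oplus Z_g$ of spaces of
dimension $c$. For each $t$, the component of $A$ in $Z_t$ has its first leg
in a subspace $X_t\subseteq K^N$ of dimension at most $J$.
\item $B$ is a sum of $Jg$ tensors, each a restriction of $E_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose factorizations
\[
 \alpha_{ij}=\langle u_i,v_j\rangle\quad(u_i,v_j\in\F_\ell^m),
 \qquad
 P_{ij}=\sum_{\nu=1}^J\beta_\nu(i)\gamma_\nu(j),
\]
and a primitive $\ell$-th root of unity $\zeta\in K$. Let $V$ have basis
$(e_w)_{w\in\F_\ell^m}$, so that $\dim V=g$. Define operators on $V$ by
\[
 U_ue_w=e_{w+u},\qquad D_ve_w=\zeta^{\langle w,v\rangle}e_w.
\]
They satisfy $D_vU_u=\zeta^{\langle u,v\rangle}U_uD_v$. Put
\[
 W_\nu(x)=\sum_i\beta_\nu(i)\,x_iU_{u_i},\qquad
 G_\nu=\sum_j\gamma_\nu(j)\,S_j\otimes D_{v_j},
\]
where $S_j$ are the slices of $S$. Define maps
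$K^b\otimes V\to K^c\otimes V$ by
\[
 A(x)=\frac{-\zeta}{1-\zeta}\sum_\nu\bigl(I_c\otimes W_\nu(x)\bigr)G_\nu,
 \qquad
 B(x)=\frac1{1-\zeta}\sum_\nu G_\nu\bigl(I_b\otimes W_\nu(x)\bigr).
\]
The commutation relation gives
\[
 A(x)+B(x)=\sum_{i,j}P_{ij}\,
 \frac{\zeta^{\alpha_{ij}}-\zeta}{1-\zeta}\;
 x_i\,S_j\otimes U_{u_i}D_{v_j}.
\]
For $i\neq j$, either $\alpha_{ij}=1$ or $P_{ij}=0$, so the coefficient
vanishes. For $i=j$ it equals one. Consequently
\begin{equation}
 A(x)+B(x)=\sum_i x_i\,S_i\otimes H_i,\qquad H_i=U_{u_i}D_{v_i}.
 \label{eq:identity}
\end{equation}

We have $H_iH_j=\zeta^{\alpha_{ji}}U_{u_i+u_j}D_{v_i+v_j}$. Since $\alpha$ is
symmetric, the $H_i$ commute. Since $\alpha_{ii}=0$, we also have
$H_i^\ell=I$. They are therefore simultaneously diagonalizable, with nonzero
eigenvalues. In a common eigenbasis, \eqref{eq:identity} is block diagonal
with $g$ blocks of the form $S(\xi_1x_1,\dots,\xi_Nx_N)$, where all
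$\xi_i\neq0$. This is a $g$-fold twisted sum of $S$.

The shifts $U_u$ are simultaneously diagonalizable as well. Let
$\pi_1,\dots,\pi_g$ be the projections onto their common eigenlines. Then
$W_\nu(x)=\sum_tw_{\nu,t}(x)\pi_t$ for certain linear forms $w_{\nu,t}$.
Set $Z_t=K^c\otimes\pi_tV$. The component of $A$ in $Z_t$ involves only the
forms $w_{1,t},\dots,w_{J,t}$, which proves the first property. Finally,
\[
 B(x)=\frac1{1-\zeta}\sum_{\nu,t}w_{\nu,t}(x)\,G_\nu(I_b\otimes\pi_t).
\]
Each summand is one linear form times a constant matrix of rank at most
$b$, and is therefore a restriction of $E_b$.
\end{proof}

\section{Spectral analysis of the construction}
\label{sec:analysis}

Throughout this section, $\phi$ is an arbitrary spectral point and $p,r$ are
its exponents in \eqref{eq:exponents}.

\subsection{Removing the twists}

The untwisting lemma~\cite{openai2026}, \cite[Theorem~2.1]{li2026} implies
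that every $g$-fold twisted sum $\widehat S$ of $S$ satisfies
\begin{equation}
 \phi(\widehat S)\geq g^p\phi(S).
 \label{eq:untwisting}
\end{equation}
We include a proof as Lemma~\ref{lem:untwisting}. Together with
Lemma~\ref{lem:identity}, this gives
\[
 \phi(S)\leq g^{1-p}\bigl(J^rc^p+Jb^p\bigr).
\]
The factor $g^{1-p}$ is harmless if $g\leq b\leq c$, since then
$g^{1-p}c^p\leq c$ and $g^{1-p}b^p\leq b$. The additive term is the real
obstacle to an exact result. It stays positive when $r$ tends to zero and
$p$ tends to one, whereas the conjecture leaves no slack at the third
flattening rank, where $(p,r)=(1,0)$.

\subsection{Absorbing the smaller term}

The next proposition replaces the additive loss by a factor $4^r$, which
does disappear at $r=0$.

\begin{proposition}
\label{prop:absorption}
Suppose that an $(N,J,g)$-certificate exists and that
\[
 g\leq b,\qquad c\geq3Jb\log N.
\]
Then every $S\in K^N\otimes K^b\otimes K^c$ satisfies
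$\phi(S)\leq c\,(4J)^r$.
\end{proposition}

\begin{proof}
Take $A$, $B$, $Z_t$, and $X_t$ from Lemma~\ref{lem:identity}, and put
\[
 M=g^pcJ^r,\qquad \eta=\frac{Jb}{c},\qquad \sigma=\frac1{\log N}.
\]
The hypotheses give $g\leq b\leq c$ and $e\eta\leq\sigma$. In particular,
$gc^p\leq g^pc$ and $gb^p\leq g^pb$. By \eqref{eq:subadditive} and
\eqref{eq:format-bound},
\begin{equation}
 \phi(A)\leq gJ^rc^p\leq M,\qquad
 \phi(B)\leq Jgb^p\leq g^pJb\leq\eta M.
 \label{eq:two-costs}
\end{equation}

For $k\geq1$ and $I\subseteq\{1,\dots,k\}$, let $C_I$ be the Kronecker
product with $B$ in the positions of $I$ and $A$ in all other positions. Write
\[
 (A+B)^{\otimes k}=C_{\mathrm{low}}+C_{\mathrm{high}},\qquad
 C_{\mathrm{low}}=\sum_{|I|\leq\sigma k}C_I,\qquad
 C_{\mathrm{high}}=\sum_{|I|>\sigma k}C_I.
\]

We bound the terms of high order separately. By \eqref{eq:two-costs},
\begin{equation}
 \phi(C_{\mathrm{high}})
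 \leq M^k\sum_{j>\sigma k}\binom kj\eta^j
 \leq M^ke^{-\sigma k}(1+e\eta)^k
 \leq M^k.
 \label{eq:high}
\end{equation}

We bound the terms of low order together. Decompose the third leg into the
$g^k$ spaces $Z_{t_1}\otimes\dots\otimes Z_{t_k}$, each of dimension $c^k$,
and fix one of them. The corresponding component of $C_I$ has its first leg
in the tensor product of $X_{t_i}$ for $i\notin I$ and $K^N$ for $i\in I$.
When $|I|\leq\sigma k$, this product has dimension at most
\[
 J^{k-|I|}N^{|I|}\leq J^kN^{\sigma k}=(2J)^k.
\]
There are at most $2^k$ sets $I$. The corresponding component of
$C_{\mathrm{low}}$ thus has its first leg in a space of dimension at most
$(4J)^k$. Applying \eqref{eq:format-bound} to each component gives
\begin{equation}
 \phi(C_{\mathrm{low}})\leq g^k(4J)^{rk}c^{pk}\leq(4^rM)^k.
 \label{eq:low}
\end{equation}

By \eqref{eq:high} and \eqref{eq:low}, we have
$\phi(A+B)^k\leq2(4^rM)^k$ for every $k$. Hence $\phi(A+B)\leq4^rM$.
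Now \eqref{eq:untwisting} gives $g^p\phi(S)\leq4^rg^pcJ^r$, as required.
\end{proof}

The remaining factor $(4J)^r$ is exactly $\phi(F_{4J})$. Taking a Kronecker
product with $F_{4J}$ enlarges the first two legs and leaves the third
unchanged. This is what allows the factor to be canceled.

\section{Verification of the bound}
\label{sec:verification}

\begin{proposition}[Certificate criterion]
\label{prop:criterion}
Suppose that an $(N,J,g)$-certificate exists and that
\begin{equation}
 4Ja\leq N,\qquad c\geq3J\log N\cdot\max\{4Jb,\,g\}.
 \label{eq:criterion}
\end{equation}
Then every $T\in K^a\otimes K^b\otimes K^c$ satisfies $\AR(T)\leq c$.
\end{proposition}

\begin{proof}
The tensor $T\otimes F_{4J}$ has format $4Ja\times4Jb\times c$. Pad it to
format $N\times b'\times c$, where $b'=\max\{4Jb,g\}$.
Proposition~\ref{prop:absorption} applies, so every spectral point satisfies
\[
 \phi(T)(4J)^r=\phi(T\otimes F_{4J})\leq c\,(4J)^r.
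\]
Cancel $(4J)^r$ and apply \eqref{eq:duality}.
\end{proof}

\subsection{Choice of parameters}

We apply the criterion to a fixed power of $T$. Taking a power amplifies the
ratio $c/b$, and the graphs of Lemma~\ref{lem:graphs} keep the certificate
small enough for that power.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\ell\in\{2,3\}$ different from the characteristic of $K$. Let
$Q_0=120\,\theta^{-1}\log(2/\theta)$, and let $Q$ be the least power of $\ell$
that is at least $Q_0$. Then
\[
 Q\leq360\,\theta^{-1}\log(2/\theta).
\]
Since $\log(120e)<9$, we have
$\log(eQ_0)\leq9+\log(1/\theta)+\log(2/\theta)\leq10\log(2/\theta)$.
The function $\log(et)/t$ decreases for $t\geq1$, so
\begin{equation}
 \frac{\log(eQ)}{Q}\leq\frac{\theta}{12}.
 \label{eq:modulus}
\end{equation}

Let $k$ be the least positive integer for which $L:=k\log a$ is at least
$100\,\theta^{-2}$, and put $h=\lceil2L\rceil$. Then
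\[
 h+1\leq3L\leq3\log a+300\,\theta^{-2}\leq360\,\theta^{-2}\log a.
\]
The second hypothesis in \eqref{eq:hypothesis} therefore gives
\begin{equation}
 \log c\geq(3L)^Q.
 \label{eq:large-c}
\end{equation}
Lemma~\ref{lem:graphs} and \eqref{eq:modulus} supply an
$(N,J,g)$-certificate with
\[
 N=2^h,\qquad J\leq2^{\theta h/12}\leq2^{\theta L/4},\qquad
 \log g\leq2(3L)^{Q-1}.
\]

We check \eqref{eq:criterion} for the format $a^k\times b^k\times c^k$.
First,
\[
 \log(4Ja^k)\leq2+L/4+L\leq2L\leq h,
\]
so $4Ja^k\leq N$. Next, $\theta L/2\geq5\sqrt L$ and $L\geq100$, which imply
$36L\leq2^{\theta L/2}$. Hence
\begin{equation}
 12J^2h\leq36L\cdot2^{\theta L/2}\leq2^{\theta L}=a^{\theta k}.
 \label{eq:overhead}
\end{equation}
With $c\geq a^\theta b$, this gives $3Jh\cdot4Jb^k\leq c^k$. Finally,
\eqref{eq:overhead} and \eqref{eq:large-c} give
\[
 \log(3Jhg)\leq L+2(3L)^{Q-1}\leq(3L)^Q\leq\log c,
\]
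so $3Jhg\leq c^k$.

Proposition~\ref{prop:criterion} now shows that
$\AR(T)^k=\AR(T^{\otimes k})\leq c^k$. If the third flattening has rank $c$,
it supplies the reverse inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:formats}]
For the first assertion, take
$\theta=\min\{1,\log(1+\varepsilon)/\log a\}$ in Theorem~\ref{thm:main}.
For the other two, fix $0<\theta\leq1$ and pad the third leg to dimension
$c=\lceil a^\theta n\rceil$. If $\log a\leq(\log n)^{o(1)}$, the second
condition in \eqref{eq:hypothesis} holds for all sufficiently large $n$.
For all sufficiently large $n$, we thus have
$\AR(T)\leq\lceil a^\theta n\rceil\leq a^{2\theta}n$. Since $\theta$ is
arbitrary, this proves the third assertion, and also the second when $a$ is
fixed.
\end{proof}

\subsection{Scope}

The certificate depends only on $a$, $\theta$, and the field. One certificate
serves every tensor of every format covered by \eqref{eq:hypothesis}, and no
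step of the proof uses numerical computation. We have not optimized the
constants. The argument passes through Strassen duality and gives no
estimate for the first Kronecker power at which the improvement becomes
visible.

\section{Discussion}

For a fixed number of slices, the worst-case asymptotic rank is now known up
to a factor $1+o(1)$ in all large formats. It is known exactly when the
aspect ratio of the slices stays away from one. In these formats the growth
of generic border rank with the number of slices disappears entirely under
Kronecker powers.

The restriction on the aspect ratio cannot be dropped without a new result
on matrix multiplication. The product of a $2\times2$ matrix with a
$2\times s$ matrix has format $4\times2s\times2s$. If it had asymptotic rank
$2s$ for a single $s\geq2$, then $\omega(1,1,\kappa)=\kappa+1$ for
$\kappa=\log s$. The $9/4$ method gives only
$\omega(1,1,\kappa)\leq\kappa+1+1/(4\kappa)$, and its present ingredients
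cannot improve this bound~\cite{abz2026}.

The restriction on the number of slices comes from the quasipolynomial size
of $g$ in Lemma~\ref{lem:graphs}. Certificates with $J=N^{o(1)}$ and
$g=N^{O(1)}$ would extend the argument to formats in which $a$ is a small
power of $c$. We do not know whether such certificates exist. With the graphs
used here, the method gives no improvement for cubic formats or for $\omega$.

\appendix
\section{Tensor and polynomial lemmas}

The three lemmas in this appendix are known. We prove them in the form used
above.

\subsection{Twisted sums}

\begin{lemma}[Untwisting~\cite{openai2026,li2026}]
\label{lem:untwisting}
Let $K$ be algebraically closed, and let $\widehat S$ be a $g$-fold twisted
sum of $S$. Every spectral point satisfies
$\phi(\widehat S)\geq g^p\phi(S)$, with $p$ as in \eqref{eq:exponents}.
\end{lemma}

\begin{proof}
Write the blocks as $S^{(s)}\in X\otimes Y_s\otimes Z_s$ for $1\leq s\leq g$.
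The tensor $\Pi=\sum_{0\leq i,j<2g}x_{i+j}y_iz_j$ has rank at most $4g$, by
polynomial interpolation. The product $\widehat S\otimes\Pi$ consists of one
copy of $S^{(s)}$ in $X^{(i+j)}\otimes Y_s^{(i)}\otimes Z_s^{(j)}$ for each
triple $(s,i,j)$, where superscripts on spaces label copies.

Put $n_s=g-1+s$. For an indeterminate $\tau$, scale $X^{(n)}$ by
$\tau^{n^2}$, scale $Y_s^{(i)}$ by $\tau^{n_s^2-2n_si}$, and scale
$Z_s^{(j)}$ by $\tau^{-2n_sj}$. The copy indexed by $(s,i,j)$ is multiplied
by $\tau^{(i+j-n_s)^2}$. At $\tau=0$, exactly the copies with $i+j=n_s$
remain. There are $n_s+1\geq g$ of them for each $s$, and distinct values of
$s$ use distinct copies of $X$. Thus $\widehat S\otimes\Pi$ degenerates to
$\bigoplus_sS^{(s)}\otimes E_{n_s+1}$, and
\[
 4g\,\phi(\widehat S)\geq g\cdot g^p\phi(S).
\]
The power $\widehat S^{\otimes k}$ is a $g^k$-fold twisted sum of
$S^{\otimes k}$. Applying the same inequality to it gives
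$4\phi(\widehat S)^k\geq(g^p\phi(S))^k$. Take $k$-th roots and let
$k\to\infty$.
\end{proof}

\subsection{Polynomials in the Hamming distance}

\begin{lemma}
\label{lem:distance}
Let $\Lambda$ be a subring of $\mathbb Q$, and let $f\in\mathbb Q[t]$ have
degree at most $s$ and satisfy $f(\Z)\subseteq\Lambda$. Let $d$ be the
Hamming distance on $\{0,1\}^h$. The image of the matrix $(f(d(x,y)))_{x,y}$
under any ring homomorphism from $\Lambda$ to a field has rank at most
$\sum_{i\leq s}\binom hi$.
\end{lemma}

\begin{proof}
Newton's formula gives $f(t)=\sum_{i\leq s}f_i\binom ti$. The coefficients
$f_i$ are finite differences of $f$ at zero, so they lie in $\Lambda$. Also,
\[
 \binom{d(x,y)}{i}=\sum_{|I|=i}\ \prod_{j\in I}(x_j+y_j-2x_jy_j).
\]
For fixed $y$, the function $x\mapsto f(d(x,y))$ is therefore a
$\Lambda$-linear combination of the monomials $\prod_{j\in I}x_j$ with
$|I|\leq s$. After applying the homomorphism, every column lies in the span
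of these monomial vectors.
\end{proof}

\subsection{Extension of scalars}

\begin{lemma}
\label{lem:field}
A tensor over $K$ has the same asymptotic rank over $K$ as over an algebraic
closure $\overline K$.
\end{lemma}

\begin{proof}
Extending scalars cannot increase rank. Conversely, suppose that
$T^{\otimes k}$ has a decomposition with $s$ terms over $\overline K$. Its
coefficients lie in an extension $K'$ of finite degree $d$. Then
$T^{\otimes kj}$ has a decomposition with $s^j$ terms over $K'$ for every
$j$. Expand the three factors of each term in a $K$-basis of $K'$, and apply
a $K$-linear map $K'\to K$ that sends $1$ to $1$. This gives a decomposition
over $K$ with at most $d^3s^j$ terms. Letting $j\to\infty$ shows that the
asymptotic rank over $K$ is at most $s^{1/k}$. Take the infimum over $k$ and
the decompositions.
\end{proof}

\end{document}
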